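# The Damped Projected Gradient Method for Uncertain Multiobjective Optimization Can Fail for Every Choice of Parameters, but Generically Not with Two Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonconvex uncertain multiobjective optimization problems are often treated by running a damped projected gradient method (PGM) on the objective-wise worst-case counterpart from random starting points. This article asks whether the limits are local solutions. For every number $m\ge 6$ of objectives, an open set of two-scenario problems on a cube is constructed on which the answer is negative for all parameter values. All local solutions lie on the boundary of the cube. Yet for every proximal parameter and every damping factor below one, an open set of starting points is attracted to dominated points near the centre. For two objectives, a positive result is proved. For a generic smooth problem with finitely many scenarios on a simple polytope, almost every start leads to a strict local Pareto optimum. This requires a small proximal parameter and a damping factor close to one, outside a countable set. The admissible parameters necessarily depend on the problem.

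## 1. Introduction

Many decisions involve conflicting objectives whose data are known only up to a finite set of scenarios $U=\{\xi_1,\dots,\xi_p\}$. They are modelled by the uncertain multiobjective problem
$$P(U)=\Big\{\min_{x\in D}h(x,\xi_i):\xi_i\in U\Big\},\qquad h=(h_1,\dots,h_m).$$
Robust efficiency for $P(U)$ was defined by Ehrgott et al. [2]. Following them and Kuroiwa and Lee [3], one can look for robust solutions through the objective-wise worst-case counterpart
$$OWC_{P(U)}:\quad \min_{x\in D}H(x),\qquad H_j(x)=\max_i h_j(x,\xi_i).$$

Kumar, Mahato and Ghosh [1] extended the descent methods of Fliege and Svaiter [4] and Graña Drummond and Iusem [5] to this counterpart. Their step lengths are damped: they never exceed $1/2$. For nonconvex data their theory addresses only Pareto criticality, while their experiments use random starts to approximate the Pareto front. This leaves open whether a random start leads even to a local solution.

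For one objective there are good reasons to expect that it does. Gradient descent with short steps almost surely avoids strict saddles (Lee et al. [6]), and so does a modified Armijo method (Muşat and Boumal [7]). The closest earlier work is that of Davis and Drusvyatskiy [8]. They proved that randomly started damped proximal point and proximal gradient methods converge only to local minimizers of generic semialgebraic weakly convex problems. They also proved local escape from saddles for the damped prox-linear method, which is the PGM with $m=1$. Attraction to nonminimizers is known for other scalar methods, in the absence of strict complementarity [9] and for stochastic subgradient iterations [10].

With several objectives, critical points come in continuous families. Along such a family the worst-case scenario can change, and at the change a scenario is active with zero multiplier. A small perturbation does not remove these points. They are the source of the following results.

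1. For $m\ge6$, two scenarios and $m+1$ variables, there is an open set of problems on which the damped PGM fails with positive probability for every choice of parameters. The step lengths may be arbitrarily short, adaptive or random (Theorem 3.1).
2. For $m=2$ and any fixed parameters, the failure probability is arbitrarily close to one on suitable open sets of problems with arbitrarily small gradients and Hessians (Theorem 3.2).
3. For a generic smooth problem with $m=2$ on a simple polytope, suitable problem-dependent parameters give almost sure convergence to a strict local Pareto optimum. Repeated starts then approximate all such optima (Theorem 4.1).

Section 2 recalls the method. Section 3 proves the negative results and Section 4 the positive one. Section 5 gives an example that can be checked by hand, and Section 6 concludes.

## 2. General concepts and the projected gradient method

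Throughout, $D\subset\mathbb R^n$ is compact and convex with nonempty interior, and each $h_j(\cdot,\xi_i)$ is at least $C^2$. Sets of problems are called open with respect to the $C^2$ norm on $D$. Vector inequalities are componentwise, and "null" refers to Lebesgue measure.

**Definition 2.1.** A point $x^*\in D$ is

- a *local weak Pareto optimum* if no nearby $x\in D$ has $H(x)<H(x^*)$;
- a *strict local Pareto optimum* if no nearby $x\in D\setminus\{x^*\}$ has $H(x)\le H(x^*)$;
- *locally robust weakly efficient* (RWE) if no nearby $x\in D$ has $h(x,U)\subset h(x^*,U)-\operatorname{int}\mathbb R^m_+$;
- *locally robust strictly efficient* (RSE) if no nearby $x\in D\setminus\{x^*\}$ has $h(x,U)\subset h(x^*,U)-\mathbb R^m_+$.

A strict local Pareto optimum is locally RSE. If $H(x^*)\in h(x^*,U)$ and $x^*$ is not a local weak Pareto optimum, then $x^*$ is not locally RWE.

For $\beta>0$, the direction of [1] is
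$$t(x)=\operatorname*{argmin}_{t\in D-x}\Big(\beta\Theta_x(t)+\tfrac12\|t\|^2\Big),\qquad \Theta_x(t)=\max_jH_j^*(x,t),\tag{2.1}$$
where
$$H_j^*(x,t)=\max_i\{h_j(x,\xi_i)+\nabla h_j(x,\xi_i)^Tt\}-H_j(x).$$
It depends continuously on $x$ and on the data. A point is *Pareto critical* if $t(x)=0$, a property independent of $\beta$.

**Algorithm 2.1.** Choose $\beta>0$, $\eta\in(0,1)$, a damping factor $\bar\alpha\in(0,1)$ and $x^0\in D$. Set $x^{k+1}=x^k+\alpha_kt^k$, where $t^k=t(x^k)$ and $\alpha_k$ is the largest $\alpha\in\{\bar\alpha,\bar\alpha/2,\dots\}$ with
$$H_j(x^k+\alpha t^k)\le H_j(x^k)+\alpha\eta H_j^*(x^k,t^k)\quad\text{for all }j.$$

The algorithm of [1], without its stopping test, is the case $\bar\alpha=1/2$. Its restriction $\beta\ge1$ is immaterial, since changing $\beta$ amounts to rescaling $h$.

**Lemma 2.1.** *Suppose $\nabla^2h_j(\cdot,\xi_i)\preceq MI$ on $D$ for all $i,j$, where $0\le\beta M\le2(1-\eta)$. Then $\alpha_k=\bar\alpha$ and $H_j(x^{k+1})\le H_j(x^k)-\bar\alpha\eta\|t^k\|^2/\beta$ for all $j,k$.*

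*Proof.* Let $t=t(x)$. Strong convexity in (2.1) and comparison with $0$ give $H_j^*(x,t)\le\Theta_x(t)\le-\|t\|^2/\beta$. The function $H_j^*(x,\cdot)$ is convex and vanishes at $0$. Hence, for $\alpha\in(0,1)$,
$$H_j(x+\alpha t)\le H_j(x)+\alpha H_j^*(x,t)+\tfrac12M\alpha^2\|t\|^2\le H_j(x)+\alpha\eta H_j^*(x,t).\qquad\square$$

## 3. Attraction to dominated points

In this section $p=2$ and $n=m+1$. Write
$$f_j=h_j(\cdot,\xi_1),\qquad g=h_1(\cdot,\xi_2)-f_1.$$
Let $\mathcal P$ be the open set of problems for which all Hessians are negative definite on $D$ and $h_j(\cdot,\xi_2)<f_j$ on $D$ for $j\ge2$. By Lemma 2.1 with $M=0$, Algorithm 2.1 never backtracks on these problems.

**Lemma 3.1.** *For a problem in $\mathcal P$, no interior point $x$ of $D$ is a local weak Pareto optimum. If also $g(x)=0$, then $x$ is not locally RWE.*

*Proof.* Only the $n$ functions $f_1,\dots,f_m,f_1+g$ can attain the maxima defining $H$. For any $n$ vectors in $\mathbb R^n$, some $d\ne0$ has nonpositive inner product with all of them. Apply this to the gradients at $x$. Strict concavity gives $H(x+sd)<H(x)$ for small $s>0$. If $g(x)=0$, then $H(x)=h(x,\xi_1)$. $\square$

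### 3.1. A trapping criterion

Let $\bar x\in\operatorname{int}D$ satisfy
$$g(\bar x)=0,\qquad \sum_j\lambda_j\nabla f_j(\bar x)=0,\qquad\lambda_j>0,\qquad\sum_j\lambda_j=1,\tag{3.1}$$
with affinely independent gradients $\nabla f_j(\bar x)$. Put $\mathcal L=\sum_j\lambda_jf_j$.

For $x$ near $\bar x$, let $L(x)$ be the plane of vectors $d$ for which $\nabla f_j(x)^Td$ does not depend on $j$. Let $E(x)$ be a $C^1$ orthonormal frame of $L(x)$. Define $R(x)\perp L(x)$ by $\nabla(f_1-f_j)(x)^TR(x)=1$ for all $j\ge2$. Set
$$\nu=(g,\ E^T\nabla\mathcal L)\in\mathbb R^3,\qquad B=[\,R,\ -\beta E\,],\qquad N=D\nu(\bar x)B(\bar x).$$

**Lemma 3.2.** *Let the problem lie in $\mathcal P$, and let $N$ have eigenvalues $-n_1,-n_2,-n_3$ with $1<n_1<n_2<n_3<1/\bar\alpha$. Given a neighbourhood of $\bar x$, there are $\rho>0$ and an open cone $\mathcal K$ around an eigenvector for $-n_1$ such that*
$$V=\{x:\|x-\bar x\|<\rho,\ \nu(x)\in\mathcal K\}$$
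*is nonempty and has the following property. If $x^0\in V$, $\alpha_k\in(0,\bar\alpha]$ and $\sum\alpha_k=\infty$, then $x^{k+1}=x^k+\alpha_kt(x^k)$ converges to a Pareto critical point in that neighbourhood at which $g=0$. The property persists, with the same $\rho$ and $\mathcal K$, for all nearby problems.*

*Proof.* The lower right $2\times2$ block of $N$ is $-\beta E^T\nabla^2\mathcal L(\bar x)E$, which is positive definite. Every eigenvector of $N$ therefore has nonzero first entry. Normalize that entry to $1$, and let $(s,s')\in\mathbb R\times\mathbb R^2$ be coordinates in this eigenbasis. Choose $\kappa>0$ so small that, on the closure of $\mathcal K=\{\|s'\|<\kappa s\}$ without the origin, the first entry of $\nu$ is positive and that of $(I+N)\nu$ is negative. This is possible since $n_1>1$.

Put $\tilde t=B(x)\nu(x)$. For any $\epsilon>0$, all $x$ near enough to $\bar x$ and all $\alpha\in(0,1]$,
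$$\|D\nu(x)\tilde t-N\nu(x)\|\le\epsilon\|\nu(x)\|,\qquad\|\nu(x+\alpha\tilde t)-(I+\alpha N)\nu(x)\|\le\alpha\epsilon\|\nu(x)\|.\tag{3.2}$$

Suppose $\nu(x)\in\mathcal K$. Then $g(x)>0$, so $\Theta_x$ is the maximum of
$$\nabla f_1^Tt-g,\qquad\nabla f_j^Tt\ \ (j\ge2),\qquad(\nabla f_1+\nabla g)^Tt,$$
and of terms that are inactive for small $t$. At $\tilde t$ the first $m$ terms have a common value $\theta$. The last equals $\theta+g+\nabla g^T\tilde t$, which is less than $\theta$ by (3.2). Moreover $\tilde t+\beta\nabla\mathcal L(x)\perp L(x)$. Hence $\tilde t=-\beta\sum_j\lambda_j(x)\nabla f_j(x)$ with weights that sum to one and are close to the $\lambda_j$, so positive. Since $x+\tilde t\in D$, these optimality conditions give $t(x)=\tilde t$.

By (3.2), a step of length $\alpha\le\bar\alpha$ yields
$$|s_+-(1-\alpha n_1)s|\le C\alpha\epsilon s,\qquad\|s'_+\|\le(1-\alpha n_2)\|s'\|+C\alpha\epsilon s,$$
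with $C$ independent of $\alpha$ and $\epsilon$. For small $\epsilon$, the cone is therefore preserved and $s_+\le(1-\alpha)s$. The displacement is at most $C\alpha s\le C(s-s_+)$. For small $\rho$, the sequence thus stays where these estimates hold and converges. Since $\sum\alpha_k=\infty$, both $\nu$ and $t$ vanish at the limit.

The set $V$ is nonempty because $D\nu(\bar x)$ is onto. The convergence argument used only (3.2), positivity of the weights and smallness of $\nu$ on a fixed ball. These persist under $C^2$-small perturbations. $\square$

The eigenvalues will be prescribed by rank-one pole placement, a classical device of control theory [11]. Let $\Pi(x)$ be the three-dimensional space on which $\nabla f_2(x),\dots,\nabla f_m(x)$ agree as linear forms. At $\bar x$, let $\zeta$ and $v$ be the projections of $\nabla(f_1-f_2)$ and $\nabla g$ onto $\Pi$. Let $K$ be the compression of $-\nabla^2\mathcal L$ to $\Pi$.

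Then $R=\zeta/\|\zeta\|^2$, and the projection of $\Pi$ onto $L$ is $I-R\zeta^T$. Since $B$ maps $\mathbb R^3$ onto $\Pi$, the matrix $N$ is similar to
$$B\,D\nu|_\Pi=\beta K+R(v-\beta K\zeta)^T.\tag{3.3}$$
Suppose $K$ has distinct eigenvalues $k_1,k_2,k_3$, and use its eigenbasis. Put $\pi(z)=\prod_i(z+n_i)$. Evaluating the characteristic polynomial of (3.3) at the points $\beta k_i$ shows that it equals $\pi$ if and only if
$$R_i\,(v-\beta K\zeta)_i=-\frac{\pi(\beta k_i)}{\beta^2\prod_{l\ne i}(k_i-k_l)},\qquad i=1,2,3.\tag{3.4}$$

### 3.2. Failure for all parameters

**Theorem 3.1.** *Let $m\ge6$, $p=2$ and $D=[-1,1]^{m+1}$. There is a nonempty open set of problems, containing one with quadratic data, each of which has the following properties.*

*(i) Every local weak Pareto optimum lies on the boundary of $D$.*

*(ii) For every $\beta>0$ and $\bar\alpha\in(0,1)$ there is a nonempty open set $V\subset D$ such that, for all $x^0\in V$ and all $\alpha_k\in(0,\bar\alpha]$ with $\sum\alpha_k=\infty$, the sequence $x^{k+1}=x^k+\alpha_kt(x^k)$ converges to a point $x^*$ with $\|x^*\|<1/100$. This includes Algorithm 2.1 for every $\eta$.*

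*(iii) These limits are not locally RWE, and some $x\in D$ has $H_j(x)<H_j(x^*)-4$ for all $j$.*

*Proof.* Write $x=(y,z)\in\mathbb R^3\times\mathbb R^{m-2}$ and $\delta=1/m$. Define
$$\varphi=-\tfrac12(10y_1^2+11y_2^2+12y_3^2+\|z\|^2),\qquad F=y_1z_1+y_2z_2+y_3z_3,$$
$$f_2=\varphi-\delta\Big(F+\sum_lz_l\Big),\qquad f_1=f_2+F,\qquad f_j=f_2+z_{j-2}\quad(j\ge3),$$
$$g=\delta(y_1+y_2+y_3+z_4),\qquad h_j(\cdot,\xi_2)=f_j-1\quad(j\ge2).$$
Since $\nabla^2\varphi\preceq-I$ and $\|\nabla^2F\|=1$, this problem lies in $\mathcal P$.

Now consider a nearby problem. For it, put $\varphi=\delta\sum_jf_j$ and $F=f_1-f_2$. None of the closeness requirements below involves $\beta$ or $\bar\alpha$.

The spaces $\Pi(x)$ have an orthonormal frame $Y(x)$ that is $C^1$-close to the standard frame of the $y$-space. The map
$$\Psi=(Y^T\nabla F,\ Y^T\nabla\varphi,\ g/\delta,\ z_5,\dots,z_{m-2})$$
is $C^1$-close to the linear isomorphism
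$$(z_1,z_2,z_3,\,-10y_1,-11y_2,-12y_3,\ y_1+y_2+y_3+z_4,\ z_5,\dots,z_{m-2}).$$
For $\|\zeta\|\le\delta/30$, the equation $\Psi(x)=(\zeta,0)$ therefore has a solution $X(\zeta)$ that is continuous in $\zeta$ and close to the point $y=0$, $z=(\zeta,0)$. In particular $\|X(\zeta)\|<1/100$.

At $X(\zeta)$ one has $\nabla\varphi=\sum_{j\ge3}\kappa_j\nabla(f_j-f_2)$ with $(\kappa_j)$ close to $-(\zeta,0)$, so that $\sum|\kappa_j|<\delta$. Thus (3.1) holds with
$$\lambda_1=\delta,\qquad\lambda_2=\delta+\sum_j\kappa_j,\qquad\lambda_j=\delta-\kappa_j\quad(j\ge3).$$
The gradients are affinely independent when $\zeta\ne0$.

In the frame $Y$, the matrix $K$ at $X(\zeta)$ is close to $\operatorname{diag}(10,11,12)$. Its eigenvalues and eigenbasis depend continuously on $\zeta$, and
$$9\le k_i\le13,\qquad0<\Big|\prod_{l\ne i}(k_i-k_l)\Big|\le3,\qquad0.9\delta\le v_i\le1.1\delta.$$

Fix $\beta$, $\bar\alpha$ and $1<n_1<n_2<n_3<1/\bar\alpha$. On the ball
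$$\mathcal B=\{\zeta:\|\zeta\|\le\delta/(30(1+9\beta))\}$$
one has $\|\beta K\zeta\|\le0.1\delta$. Hence (3.4) defines a continuous vector function $R(\zeta)$ on $\mathcal B$. Since $\pi(\beta k_i)\ge(1+9\beta)^3\ge81\beta^2(1+9\beta)$,
$$\|R(\zeta)\|\ge\sqrt3\,\frac{81(1+9\beta)}{3\cdot1.2\,\delta}>\frac{30(1+9\beta)}\delta.$$
So $\zeta\mapsto R(\zeta)/\|R(\zeta)\|^2$ maps $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, which is nonzero and satisfies $R(\zeta)=\zeta/\|\zeta\|^2$. Lemma 3.2 therefore applies at $\bar x=X(\zeta)$, proving (ii).

Lemma 3.1 gives (i) and the first part of (iii). For the unperturbed problem, $H_j(-1,0,\dots,0)=-5$ for all $j$, while $H_j>-0.1$ on the ball of radius $1/100$. This gives the rest. $\square$

### 3.3. Two objectives and fixed parameters

**Theorem 3.2.** *Let $\beta>0$ and $\bar\alpha,\varepsilon\in(0,1)$. There are a parallelepiped $D\subset\mathbb R^3$ and a nonempty open set of problems with $m=p=2$, all of whose gradients and Hessians have norm less than $\varepsilon$ on $D$, with the following property. For every $\eta$, Algorithm 2.1 started uniformly in $D$ converges with probability greater than $1-\varepsilon$ to a point that is not locally RWE.*

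*Proof.* Choose a diagonal $K$ with distinct entries in $(0,\varepsilon)$. Let $n_i=1+i\delta$ with $\delta>0$ small, and let $\zeta=\zeta_0(1,1,1)^T$ with $\zeta_0>0$. Define $v$ by (3.4) with $R=\zeta/\|\zeta\|^2$. Then $v$ is proportional to $\zeta_0$, which is taken small. Put
$$f_{1,2}=-\tfrac12x^TKx\pm\tfrac12\zeta^Tx,\qquad g=v^Tx,\qquad h_2(\cdot,\xi_2)=f_2-1.$$
Here $x\mapsto B\nu(x)$ is exactly the linear map (3.3). Normalize its eigenvectors $p_i$ by $g(p_i)=1$, and for small $\varrho>0$ let
$$D=\Big\{\varrho\sum_is_ip_i:-4\delta\le s_i\le1\Big\}.$$
Lemma 3.2 applies at $\bar x=0$.

If $s\in(0,1)^3$, then $g(x)>0$, while $x+B\nu(x)$ has coordinates $-i\delta s_i$. That point lies in $D$ and has $g<0$. As in Lemma 3.2, $t(x)=B\nu(x)$. The iterates thus have coordinates $(1-\bar\alpha n_i)^ks_i$, and every compact subset of $(0,1)^3$ is mapped into $V$ after a fixed number of steps. By continuity, the same holds for nearby problems.

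The set $(0,1)^3$ occupies the fraction $(1+4\delta)^{-3}$ of $D$. Lemmas 3.1 and 3.2 complete the proof. $\square$

## 4. Almost sure local optimality for two objectives

Now $m=2$, $p$ is arbitrary and the data are $C^\infty$ on $\mathbb R^n$. The set $D$ is a simple polytope, such as a box, so that the normals of the active constraints are always linearly independent. Let $M$ bound the norms of all Hessians on $D$, and assume
$$\beta M\le\min\{1/8,\ 2(1-\eta)\},\qquad\alpha:=\bar\alpha\in[3/4,1).$$
By Lemma 2.1, the algorithm iterates $T(x)=x+\alpha t(x)$.

### 4.1. Multipliers and branches

An *index* $a$ is of one of two kinds.

- A scenario index $a=(j,i)$ has $h_a=h_j(\cdot,\xi_i)$, gap $\gamma_a=H_j-h_a$ and $\chi_a=1$.
- A constraint index belongs to an affine constraint $h_a\le0$ of $D$. It has gap $\gamma_a=-h_a$ and $\chi_a=0$.

An index is *active* if its gap vanishes. A set of indices is *independent* if the vectors $(\nabla h_a,\chi_a)$ are linearly independent.

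Subproblem (2.1) minimizes $\beta\theta+\frac12\|t\|^2$ subject to $\nabla h_a^Tt-\gamma_a\le\chi_a\theta$. Its multipliers $\mu_a\ge0$ satisfy complementary slackness and
$$\sum_a\chi_a\mu_a=1,\qquad t=-\beta\sum_a\mu_a\nabla h_a,\qquad\theta=-\sum_a\mu_a\gamma_a-\|t\|^2/\beta.\tag{4.1}$$
By Carathéodory's theorem, some multiplier has independent support.

Let $B$ be an independent set containing a scenario index. Choose in $B$ one representative for each objective that $B$ meets, and call one of them $a_0$. Define the following.

- $G$ lists the constraint functions of $B$ and the differences between the other functions of $B$ and their representatives.
- $c$ is the difference of the two representatives. It is absent if $B$ meets only one objective.
- $L_B(x)=\ker D(G,c)(x)$ has dimension $n+1-|B|$ and a local smooth orthonormal frame $E(x)$.
- $r=E^T\nabla h_{a_0}$. It equals $E^T\sum_{a\in B}\mu_a\nabla h_a$ whenever $\sum_B\chi_a\mu_a=1$.

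If a multiplier has support $B$, solving the corresponding equalities gives
$$t(x)=W(x)\,(\gamma_a(x))_{a\in B}-\beta E(x)r(x),\tag{4.2}$$
where $W$ is smooth and independent of $\beta$. Fixing a worst-case scenario for each objective makes the right side smooth. These finitely many smooth maps are the *branches* of $t$.

The next argument is adapted from [7].

**Lemma 4.1.** *For each $\beta$ and all but countably many $\alpha$, preimages of null sets under $T$ are null.*

*Proof.* For a branch $\tilde t$, each $x$ solves $\det(I+\alpha D\tilde t(x))=0$ for at most $n$ values of $\alpha$. So this determinant vanishes on a set of positive measure for only countably many $\alpha$. For the other values, every branch of $T$ is a local diffeomorphism almost everywhere. $\square$

### 4.2. Generic critical points

At a critical point $x^*$, let $A$ be the active set and $\bar\mu$ a multiplier with independent support $S$. Put $\mathcal L=\sum_a\bar\mu_ah_a$ and
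$$L=L_S(x^*)=\{d:\nabla h_a(x^*)^Td=0\ \ \forall a\in S\}.$$
Let $Q$ be the compression of $\nabla^2\mathcal L(x^*)$ to $L$. In the frame $E$ it equals $Dr(x^*)E$.

If $A$ is independent, then (4.1) shows that the multiplier is unique and continuous near $x^*$. Its support then lies between $S$ and $A$.

**Lemma 4.2.** *If $L=\{0\}$ or $Q\succ0$, then $x^*$ is a strict local Pareto optimum.*

*Proof.* Suppose $x_i\to x^*$ in $D\setminus\{x^*\}$ with $H(x_i)\le H(x^*)$, and that $(x_i-x^*)/\|x_i-x^*\|\to d$. Then $h_a(x_i)\le h_a(x^*)$ for $a\in S$, so $\nabla h_a^Td\le0$. Since $\nabla\mathcal L(x^*)=0$, this forces $d\in L$. Finally $\mathcal L(x_i)\le\mathcal L(x^*)$ gives $d^TQd\le0$, a contradiction. $\square$

The following classification uses the transversality approach of Smale [12] and Wan [13].

**Lemma 4.3.** *Add a polynomial of degree at most two to each $h_j(\cdot,\xi_i)$. For almost every choice of the coefficients, each critical point with $L\ne\{0\}$ has independent $A$ and is of one of three types.*

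- *(I) $A=S$ and $Q$ is nonsingular.*
- *(II) $A=S$ and $Q$ has corank one. Near $x^*$, the equations $G=0$, $r=0$ regularly define a curve, along which $\det(Dr\,E)$ has a simple zero at $x^*$.*
- *(III) $A=S\cup\{b\}$ with $b\notin S$. If $\ell$ is the projection of $\nabla h_b(x^*)$ onto $L$ and $L_0=L\cap\ell^\perp$, then no eigenvector of $Q$ lies in $L_0$. Both $Q$ and its compression to $L_0$ are nonsingular.*

*There are at most countably many points of type II and finitely many of type III.*

*Proof.* The map that sends $x$ and the coefficients to $x$ and the 2-jets of the data at $x$ is a diffeomorphism. By the parametric transversality theorem, for almost all coefficients the jet map is transversal to any finitely many given manifolds. It then misses those of codimension above $n$ and meets those of codimension $n$ in isolated points. The conditions below are semialgebraic in $x$ and the jets, so they define finite unions of manifolds.

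Fix $S$ with $|S|\le n$, meeting $e\in\{1,2\}$ objectives. The equations $G=0$, $r=0$ define a manifold of codimension
$$(|S|-e)+(n+1-|S|)=n+1-e.$$
On it, $Q$ is a free symmetric matrix. Each additional tie between scenarios adds one to the codimension, and so does each additional active constraint, because $D$ is simple.

The condition $\ell=0$ also adds at least one. For a scenario index, $\nabla h_b$ is free. For a constraint, apply to the scenario gradients of $S$ a linear map near the identity that fixes the constraint normals of $S$. This can move the span of the gradients of $S$ off $\nabla h_b$. Given $\ell\ne0$, the remaining conditions in (III) fail only on a proper algebraic set of matrices $Q$. Note that $\ell\neq0$ makes $A$ independent.

If $e=1$, the codimension is already $n$. The other objective then has exactly one active index, and the type is III. If $e=2$, there is room for one more condition. It is either one extra active index, giving type III, or corank one of $Q$, giving type II.

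Suppose that distinct points of type III converge to $x^*$. Their multipliers are bounded, because the active constraint normals are independent. So $x^*$ has a multiplier with independent support of size at most $n$, and is of type I, II or III. Nearby supports contain $S$, and nearby active sets lie in $A$. Hence $x^*$ is of type III and the nearby points of type III have the same $S$ and $A$. This contradicts isolation. $\square$

From now on, the problem is as in Lemma 4.3 and $\alpha$ is as in Lemma 4.1. To show that a class of orbits starts from a null set, it then suffices to show that each of them enters one of countably many null sets.

### 4.3. Orbits with a fixed support

Let $A$ be independent and $S\subset B\subset A$. Define $T_B$ near $x^*$ as $x+\alpha t$ with $t$ given by (4.2), where the maxima in the gaps are taken over $B$ only. These gaps are piecewise linear functions of $G$, and $DG\,t=-G$. If $A=S$, then $T=T_S$ on $D$ near $x^*$.

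The map $T_B$ is a continuous selection of finitely many smooth maps. Differences of its values can therefore be estimated by integrating the derivatives of these maps along segments in a chart. Below, $\delta$ denotes the difference between two orbits. The next proof is the standard invariant cone argument.

**Lemma 4.4.** *Suppose that either*

*(a) $\nabla^2\mathcal L(x^*)$ has a negative direction in $L_B(x^*)$ and $\lambda=1$, or*

*(b) $B$ meets both objectives and $\lambda\in(1-\alpha,1)$.*

*Then the points whose $T_B$-orbit stays in a small neighbourhood of $x^*$ and satisfies $\|x^k-x^*\|=O(\lambda^k)$ form a null set.*

*Proof.* Use the chart $(G,z)$ with $z=(c,E(x^*)^T(x-x^*))$. By (4.2),
$$\delta G_+=(1-\alpha)\delta G+o(\|\delta\|),\qquad\delta z_+=J\,\delta z+O(\|\delta G\|)+o(\|\delta\|),$$
where $o$ refers to shrinking the neighbourhood. The matrix $J$ is block triangular. Its diagonal blocks are $1$, if $c$ is present, and $I-\alpha\beta E^T\nabla^2\mathcal L(x^*)E$. In both cases its spectral radius exceeds $\lambda$.

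Split $z=(z^u,z^s)$ according to the eigenvalues of modulus $>\lambda$ and $\le\lambda$. Choose norms and $\lambda<\lambda_1<\lambda_2$ with $\|Jz^u\|\ge\lambda_2\|z^u\|$ and $\|Jz^s\|\le\lambda_1\|z^s\|$. For large $C_0$ and a small neighbourhood, the cone
$$\|\delta z^u\|\ge\|\delta z^s\|+C_0\|\delta G\|$$
is invariant, and in it $\|\delta z^u_+\|\ge\lambda_1\|\delta z^u\|$. So each line in a fixed $z^u$-direction contains at most one point of the set. Fubini's theorem finishes the proof. $\square$

**Lemma 4.5.** *If $x^*$ is of type II and $Q\succeq0$, the orbits converging to $x^*$ start from a null set.*

*Proof.* The least eigenvalue $\tau$ of $Dr\,E$ is a regular parameter on the curve $G=r=0$. Extend it smoothly, so that $(G,r,\tau)$ is a chart. Choose $E$ with $Dr\,E=\operatorname{diag}(\tau,Q')$ on the curve, where $Q'\succ0$, and split $r=(r_1,r')$ accordingly.

At $x^*$, the first column $E_1$ is tangent to the curve. Thus $\kappa(\tau)=D\tau\,E_1$, evaluated on the curve, does not vanish near $x^*$. Put
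$$u=\alpha\beta\tau,\qquad v=(\alpha\beta)^2\kappa(\tau)r_1,\qquad\omega=(G,r').$$
By (4.2), each branch has the form
$$\omega_+=J_1(u)\omega+\varrho_1,\qquad u_+=u-v+J_2(u)\omega+\varrho_2,\qquad v_+=(1-u)v+J_3(u)\omega+\varrho_3.$$
The $\varrho_i$ are smooth and vanish to second order on $\{\omega=0,v=0\}$. The matrix $J_1$ is block triangular with diagonal blocks $(1-\alpha)I$ and $I-\alpha\beta Q'$. In a suitably weighted norm, $\|J_1\|\le\lambda<1$ for all branches.

Fix a small $\epsilon>0$ and an orbit converging to $x^*$. If $\|\omega_k\|\ge\epsilon|v_k|$ for all large $k$, the convergence is geometric and Lemma 4.4(b) applies.

Otherwise $\|\omega_k\|<\epsilon|v_k|$ at arbitrarily late times. At such times the ratio $\vartheta_k=\|\omega_k\|/|v_k|$ satisfies $\vartheta_{k+1}\le\lambda'\vartheta_k+C|v_k|$ with $\lambda'<1$. Hence $\vartheta_k\to0$ and $v_{k+1}/v_k\to1$. The equation for $\omega$ then gives $\|\omega_k\|\le C_1v_k^2$ eventually, with $C_1$ independent of the orbit.

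Now $u_k-u_{k+1}=(1+o(1))v_k$. So $\sum|v_k|<\infty$, $u_k$ has the eventual sign of $v_k$, and $v_k=o(u_k)$. If that sign were negative, $v_{k+1}=v_k(1-u_k+O(v_k))$ would grow in modulus. Therefore, eventually,
$$v_k>0,\qquad\|\omega_k\|\le C_1v_k^2.\tag{4.3}$$

Consider two orbits that converge to $x^*$, stay in a small neighbourhood and satisfy (4.3) for all $k$. Let $\bar u,\bar v$ be their averages, and put $X=\delta u$, $Y=-\delta v$. With $\mathcal R=C(\bar v|Y|+\bar v^2|X|)$,
$$\|\delta\omega_+\|\le(\lambda+C\bar v)\|\delta\omega\|+\mathcal R,$$
$$X_+\ge X+Y-C\|\delta\omega\|-\mathcal R,\qquad Y_+\ge(1-\bar u)Y+\bar vX-C\|\delta\omega\|-\mathcal R.$$
For small $\epsilon$ and a small neighbourhood, the cone $\{X\ge0,\ Y>0,\ \|\delta\omega\|\le\epsilon Y\}$ is invariant. In it,
$$X_+\ge(1-C\bar v^2)X+Y/2.$$
Since $\sum\bar v_k^2<\infty$, this prevents $X_k\to0$. So each line in the $v$-direction contains at most one starting point of such an orbit, and Fubini's theorem applies. $\square$

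### 4.4. Orbits near an active index with zero multiplier

The traps of Theorem 3.2 are points of this kind, and here the parameters must be restricted. Fast orbits are excluded by a volume estimate. For the others, a Rayleigh quotient shows that the support is eventually constant. Quotients of this sort are used to study gradient trajectories in [14].

**Lemma 4.6.** *Let $x^*$ be of type III with $Q\not\succ0$. For every sufficiently small $\beta$ there is $\alpha_0<1$ such that, if $\alpha>\alpha_0$, the orbits converging to $x^*$ start from a null set.*

*Proof.* Normalize $x^*=0$ and $H(0)=0$. Orbits that hit $0$ start from a null set, so let $x^k\to0$ with $x^k\ne0$. By descent, $H(x^k)\ge0$.

Near $0$ only branches formed from $A$, with support $S$ or $A$, occur. Hence $\|t(x)\|+\|\mu(x)-\bar\mu\|\le C\|x\|$. Let $\Gamma=\sum_{a\in S}\gamma_a$. The constraints of the subproblem indexed by $S$ hold with equality, and $H_j(x+\alpha t)\le H_j(x)+\alpha\theta+C\|t\|^2$. It follows that
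$$\Gamma(x^{k+1})\le(1-\alpha)\Gamma(x^k)+C\|t^k\|^2.\tag{4.4}$$

*Step 1: the limiting direction.* Let $x\to0$ along a sequence with $H(x)\ge0$, $\Gamma(x)=o(\|x\|)$ and $x/\|x\|\to w$. For $a\in S$ one has $h_a(x)\ge-\gamma_a(x)$, so $\nabla h_a(0)^Tw\ge0$. This forces $w\in L$.

By (4.1), $\theta=o(\|x\|)$. Thus every limit $\hat t$ of $t(x)/\|x\|$ lies in $L$. Projecting (4.1) onto $L$ gives
$$\hat t=-\beta Qw-\nu\ell,\qquad\nu\ge0,\quad\sigma\ge0,\quad\nu\sigma=0.\tag{4.5}$$
Here $\nu=\lim\beta\mu_b/\|x\|$, and $\sigma$ is the limit of the slack of $b$ in the subproblem divided by $\|x\|$. There are two cases.

- (A) The index $b$ is a constraint or belongs to an objective met by $S$. Then $\gamma_b/\|x\|\to-\ell^Tw\ge0$ and $\sigma=-\ell^T(w+\hat t)$.
- (B) The index $b$ is the only active index of its objective. Then $\gamma_b=0$, $\ell^Tw\ge0$ and $\sigma=-\ell^T\hat t$.

In both cases $\hat t$ is the projection of $-\beta Qw$ onto a half-space containing $0$. So $\hat t,\nu,\sigma$ are continuous functions of $w$, and $\|\hat t\|\le1/8$.

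*Step 2: two kinds of orbits.* By Step 1, there is $\epsilon>0$ such that $\|t^k\|\le\|x^k\|/4$ whenever $k$ is large and $\vartheta_k:=\Gamma(x^k)/\|x^k\|\le\epsilon$. For such $k$, (4.4) gives $\vartheta_{k+1}\le\vartheta_k/3+C\|x^k\|$.

Therefore either $\vartheta_k\to0$, and the orbit is called *slow*, or $\vartheta_k>\epsilon$ eventually, and it is called *fast*. For a fast orbit, (4.4) yields $\|x^k\|=O((2-2\alpha)^k)$.

*Step 3: fast orbits.* At $0$, the gradients of the gaps in a branch span a space of dimension at most $|A|-2\le n-1$. So the first term of (4.2) has a singular derivative at $0$. For small $\beta$, the derivative of each branch of $t$ therefore has an eigenvalue near $0$. In particular, $-1$ is an eigenvalue of multiplicity at most $n-1$.

Fix such a $\beta$. There is $c_0>0$ such that, for all $\alpha$ near $1$, every branch of $T$ is injective with $|\det DT|\ge c_0(1-\alpha)^{n-1}$ on some neighbourhood of $0$. Let $N_0$ be the number of branches. The points whose orbit stays in that neighbourhood with $\|x^k\|\le C(2-2\alpha)^k$ have measure at most
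$$C'(2-2\alpha)^{nk}\Big(\frac{N_0}{c_0(1-\alpha)^{n-1}}\Big)^k=C'\Big(\frac{2^nN_0(1-\alpha)}{c_0}\Big)^k$$
for every $k$. This tends to zero when $\alpha$ is close enough to $1$.

*Step 4: curvature along slow orbits.* Let $\Omega$ be the set of accumulation points of $w^k=x^k/\|x^k\|$. By (4.1),
$$\nabla\mathcal L(x)^Tt=\sum_a\bar\mu_a\gamma_a+\theta\le C_2\|x\|\Gamma(x)-\|t\|^2/\beta.$$
Consequently
$$\mathcal L(x^{k+1})\le\mathcal L(x^k)+C_2\|x^k\|\Gamma(x^k)-\alpha\|t^k\|^2/(2\beta).$$
Step 2 and (4.4) give
$$\|x^{k+1}\|\Gamma(x^{k+1})\le\tfrac12\|x^k\|\Gamma(x^k)+o(\|t^k\|^2).$$
So $\mathcal L(x^k)+2C_2\|x^k\|\Gamma(x^k)$ is eventually nonincreasing. It tends to $0$, so it is eventually nonnegative. Dividing by $\|x^k\|^2$ shows that $w^TQw\ge0$ on $\Omega$.

*Step 5: the support of a slow orbit stabilizes.* For $w\in\Omega$, put $\rho=\beta w^TQw$ and write $\hat t=\tau w+t_\perp$ with $t_\perp\perp w$. By (4.5), $\tau=-\rho-\nu\ell^Tw$ and
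$$\beta w^TQt_\perp=-\|t_\perp\|^2+\begin{cases}(1+\tau)\,\nu\,\ell^Tw&\text{in case (A)},\\ \tau\,\nu\,\ell^Tw&\text{in case (B)}.\end{cases}\tag{4.6}$$
The last term is nonpositive and vanishes only if $\nu\ell^Tw=0$. In case (B) this uses $\rho\ge0$. For $w_+=(1+\alpha\tau)w+\alpha t_\perp$, the bounds $|\tau|\le1/8$ and $\|\beta Q-\rho I\|\le1/4$ give
$$w_+^T(\beta Q-\rho I)w_+\le-\alpha\|t_\perp\|^2.$$
So the Rayleigh quotient of $Q$ strictly decreases from $w$ to $w_+$ unless $t_\perp=0$.

If $t_\perp=0$, then (4.6) gives $\nu\ell^Tw=0$, and one of the following holds.

- $\nu>0$, and $w$ is an eigenvector of the compression of $Q$ to $L_0$.
- $\nu=0$, and $w$ is an eigenvector of $Q$. Then $\ell^Tw\ne0$ and $\tau\neq0$ by (III), so $\sigma>0$.

In either case, $w^TQw$ belongs to a fixed finite set $Z$ of positive numbers.

The numbers $q_k=(w^k)^T\nabla^2\mathcal L(0)w^k$ converge. Otherwise some level $q\notin Z$ would be crossed upwards infinitely often. In the limit, this would give $w\in\Omega$ with $t_\perp=0$ and $w^TQw=q$, which is impossible.

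Hence $t_\perp=0$ on all of $\Omega$. So $w^{k+1}-w^k\to0$, and $\Omega$ is connected. It follows that either $\nu>0$ on all of $\Omega$, or $\sigma>0$ on all of $\Omega$. In the first case, the orbit eventually follows $T_A$. In the second, eventually $\mu_b=0$, and in case (A) also $\gamma_b>0$. The orbit then follows $T_S$.

Finally, $\|x^{k+1}\|/\|x^k\|\to1-\alpha\beta\lim q_k<1$. If the final support meets both objectives, Lemma 4.4(b) applies. If not, it is $S$, and Lemma 4.4(a) applies because $Q$ has a negative eigenvalue. $\square$

### 4.5. Global convergence

**Theorem 4.1.** *Let $m=2$, let $U$ be finite, let $D$ be a simple polytope, let the data be $C^\infty$, and fix $\eta\in(0,1)$. Add a polynomial of degree at most two to each $h_j(\cdot,\xi_i)$. For almost every choice of the coefficients there is $\beta_0>0$ with the following property. For each $\beta\in(0,\beta_0)$ there is $\alpha_0<1$ such that, for all but countably many $\bar\alpha\in(\alpha_0,1)$:*

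*(i) every sequence generated by Algorithm 2.1 converges;*

*(ii) for almost every $x^0\in D$, the limit is a strict local Pareto optimum of $OWC_{P(U)}$, and hence locally RSE for $P(U)$;*

*(iii) the limits obtained from infinitely many independent uniform starts are almost surely dense in the set of strict local Pareto optima.*

*Proof.* Take the coefficients as in Lemma 4.3. Choose $\beta_0$ and $\alpha_0$ so that the standing assumptions hold and Lemma 4.6 applies to each of the finitely many points of type III with $Q\not\succ0$. Exclude the exceptional values of Lemma 4.1.

(i) By Lemma 2.1, $t^k\to0$. So the accumulation points form a connected set of critical points on which $H$ is constant. A strict local Pareto optimum is isolated in such a set. So is a point of type I, since $(G,c,r)$ is a chart there and nearby critical points have $G=0$, $r=0$ and $c=\pm(H_1-H_2)$. By Lemmas 4.2 and 4.3, the remaining critical points are countable. The connected set is therefore a single point.

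(ii) By Lemma 4.2, a limit that is not a strict local Pareto optimum has $L\ne\{0\}$ and $Q\not\succ0$. The points of type I or II at which $Q$ has a negative eigenvalue are covered by countably many neighbourhoods from Lemma 4.4(a). The other points of type II are countable and are covered by Lemma 4.5. Those of type III are covered by Lemma 4.6.

(iii) Let $x^*$ be a strict local Pareto optimum and let $\rho$ be small. Choose $\rho'<\rho$ so that $T$ maps the feasible points within $\rho'$ of $x^*$ to points within $\rho$. The function $\max_j(H_j-H_j(x^*))$ is bounded below by a positive number on the feasible part of the shell $\rho'\le\|x-x^*\|\le\rho$. It does not increase along orbits. So orbits starting close enough to $x^*$ stay within $\rho'$ of it, and such starts have positive probability. Applying this to a countable dense set of optima and a sequence $\rho\to0$ proves the claim. $\square$

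## 5. A numerical example

The mechanism of Section 3 can be followed in exact arithmetic in the plane. Take $\beta=1$ and $\bar\alpha=1/2$, as allowed in [1]. Let $D=[-1,1]^2$ and
$$f_{1,2}=-\tfrac13(x_1^2+x_1x_2+x_2^2)\pm\tfrac12x_1,\qquad g=-\tfrac{11}3x_1-14x_2,$$
with $h(\cdot,\xi_1)=(f_1,f_2)$ and $h(\cdot,\xi_2)=(f_1+g,f_2-1)$.

At $x^0=(-6,1)/100$ one has $g(x^0)=8/100>0$. The direction is $t^0=-\frac43x^0$, with multipliers $23/60$ and $37/60$ on $f_1$ and $f_2$. The full step would cross the tie $g=0$, but the damped step stops at $x^0/3$. This repeats, so $x^k=3^{-k}x^0\to0$ without backtracking.

However, $H(0,s)=-\frac13(s^2,s^2)<H(0)$ for $0<s\le1$. The limit is therefore not a local weak Pareto optimum.

## 6. Conclusions

With six or more objectives, no choice of the proximal parameter or of damped step lengths makes the randomly started PGM almost surely locally optimal on generic uncertain problems. With two objectives, generic smooth problems on simple polytopes do admit such a choice. By Theorem 3.2, that choice cannot be based on bounds for the gradients and Hessians alone.

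Three cases are not settled here. The first is $3\le m\le5$. The second is the undamped method $\bar\alpha=1$. The third is whether Theorem 4.1 holds with the damping factor $\bar\alpha=1/2$ of [1] and a problem-dependent small $\beta$. In addition, the failure probability in Theorem 3.1 is shown to be positive for each choice of parameters, but not to be bounded below uniformly.
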